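# Asymmetric Repair of Pairwise Rendezvous Systems: Constant or Linear Reprogramming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repair of parameterized systems when different processes may lose different transitions. A repair must avoid errors and deadlocks and respect given Boolean constraints on the transitions that each process keeps. For pairwise rendezvous systems, we show that the repairable sizes form an effectively ultimately periodic set. If all sizes from some point on are repairable, there are two possibilities. Either the system can grow while a bounded number of processes is reprogrammed per new process, or a constant fraction must be reprogrammed at bounded intervals. Deciding whether bounded reprogramming is possible is Ackermann-complete. For every fixed bound, including zero, it is undecidable whether that bound can be met. The positive results rest on a theorem that approximates the complement of a VASS reachability set from within by a semilinear set, preserving sizes exactly.

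## I. Introduction

Jacobs, Sakr and Völp [1] repair a system $A\parallel B^n$ by deleting transitions of the templates $A$ and $B$, so that the result is safe and deadlock-free for every $n$. All $B$-processes lose the same transitions.

Many deadlocks cannot be removed in this way, because symmetry is what causes them. The dining philosophers are the standard example [2]. We therefore ask what happens if *each process may be repaired differently*. The correct assignments may then depend on $n$, which raises a second question: when a process joins, how many of the others have to be reprogrammed?

**Asymmetric Repair: an Example.** Let $A$ be permanently blocked. A $B$-process first decides internally to become a client or a server. A client then repeats $req!$ forever, and a server repeats $req?$. The system deadlocks if all processes choose the same role. A symmetric repair must leave some role available to everyone, so none succeeds. If instead process 1 loses the client role and process 2 loses the server role, the system is deadlock-free for all $n\ge2$.

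Here two exceptional processes suffice. We will also see systems in which half of the processes must differ from the rest, and systems in which every process must change whenever one is added.

**Research Challenges.** The algorithm of [1] terminates because it has finitely many candidates. Asymmetric repair poses three new difficulties.

- **C1.** There are infinitely many candidates. The correct ones form the *complement* of a reachability set, which need not be semilinear.
- **C2.** Repairs for all sizes need a common finite description.
- **C3.** The amount of reprogramming is a property of an infinite sequence of repairs.

**Contributions.** As in [1], the input includes Boolean *initial constraints*, which can protect transitions from deletion. Our lower bounds use such constraints. For pairwise rendezvous systems we prove the following.

1. One can compute a semilinear set of correct repairs such that every correct repair of size $n$ is within distance $o(n)$ of one of them with the same size (Theorem 1 and Lemma 1). In particular, the repairable sizes are ultimately periodic (Theorem 2).
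2. If all sizes from some $n_0$ on are repairable, then either bounded reprogramming suffices or linear reprogramming is unavoidable. In the first case, all but boundedly many processes can follow a fixed periodic pattern (Theorem 3).
3. It is Ackermann-complete to decide whether all sizes $n\ge n_0$ are repairable, and whether this is possible with bounded reprogramming (Theorem 4).
4. For each fixed bound, it is undecidable whether that bound suffices (Theorem 5).

For disjunctive systems, in contrast, boundedly many exceptional processes always suffice and the last problem is decidable (Theorem 6).

## II. System Model

We consider pairwise rendezvous systems [3] until Sect. V-B.

**Processes.** A *process template* $U=(Q_U,\mathsf{init}_U,\Sigma,\delta_U)$ is a finite transition system. Each transition is labeled with the internal action $\tau$, a send action $a!$, or a receive action $a?$. Given a Boolean formula $\varphi_U$ over $\delta_U$, a *variant* of $U$ is a subset of $\delta_U$ that satisfies $\varphi_U$ and keeps at least one outgoing transition of every state.

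**Systems.** A system of size $n$ has one $A$-process and $n$ $B$-processes. Each starts in its initial state and is restricted to its own variant. In a step, either one process takes a $\tau$-transition, or two distinct processes take matching transitions $a!$ and $a?$. A configuration without a possible step is a *deadlock*.

Errors are given by a finite set $ERR\subseteq Q_A\times\mathbb N^{Q_B}$. A configuration is an *error* if, for some $(q,c)\in ERR$, the $A$-process is in $q$ and every state $s\in Q_B$ holds at least $c(s)$ processes.

**The Asymmetric Repair Problem.** An *instance* consists of $A,B,\varphi_A,\varphi_B,ERR$ and a minimal size $n_0\geq 1$. A *repair of size $n$* assigns variants to $A,B_1,\dots,B_n$ so that no error or deadlock is reachable. If one exists, $n$ is *repairable*.

A *family* is a sequence $(R_n)_{n\ge n_0}$ in which $R_n$ is a repair of size $n$. Its *cost at $n$* is the number of processes among $A,B_1,\dots,B_n$ whose variants in $R_n$ and $R_{n+1}$ differ. It has *cost at most $K$* if this number is at most $K$ for all $n$. Thus cost $0$ means that the code of a process depends on its index but not on the size of the system. Each system is run from its initial configuration; processes do not join during a run.

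**Profiles.** Let $B$ have $r$ variants. The *profile* of an assignment is the vector in $\mathbb N^r$ that counts the $B$-processes of each variant. We write $|v|$ for the 1-norm and call it the *size* of $v$. Correctness depends only on the profile and the variant $\alpha$ of $A$. Let $G_\alpha$ be the set of profiles that are correct with $\alpha$. A profile is *good* if it lies in some $G_\alpha$.

## III. The Structure of Good Profiles

This section addresses **C1**. We first describe the incorrect profiles by a vector addition system with states (VASS), and then approximate their complement. The proof of Lemma 2 is in the Appendix.

### A. Incorrect Profiles as VASS Sets

**Semilinear Sets.** A *linear set* has the form $b+\mathbb Np_1+\dots+\mathbb Np_k$, with a *base* $b\in\mathbb N^r$ and nonzero *periods* $p_i\in\mathbb N^r$. A *semilinear set* is a finite union of linear sets. Semilinear sets are closed under Boolean operations, and each is a finite union of linear sets with linearly independent periods. Both facts are effective in elementary time [4], [5].

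**VASS Sets.** A $d$-dimensional VASS is a finite automaton with one initial and one final state, whose transitions add vectors from $\mathbb Z^d$ to $d$ counters. The counters must stay nonnegative. For $r\le d$, it *accepts* $x\in\mathbb N^r$ if it has a run from the initial state with counters $(x,0,\dots,0)$ to the final state with all counters zero. We call the set of accepted vectors a *VASS set*.

If $X$ is a VASS set and $\iota(x)=b+\sum_{i\le k}x_ip_i$ parameterizes a linear set, then $\iota^{-1}(X)$ is a VASS set. To see this, add $k$ new input counters, convert each unit of the $i$-th one into $p_i$, add $b$, and run the old VASS.

**Lemma 1.** *For each variant $\alpha$ of $A$, the set $\mathbb N^r\setminus G_\alpha$ is a VASS set. A VASS for it can be constructed in elementary time.*

*Proof.* Keep the state of $A$ in the finite control. Use one counter for each pair of a variant and a state of $B$; those for $\mathsf{init}_B$ are the input counters. Simulate a step by first removing its participants and then adding them to their new states. For each state of $A$, the errors and deadlocks form a semilinear set. Between steps, the VASS may choose one of its linear sets, subtract the base and any number of periods, and enter the final state. ∎

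The next lemma follows from the classical decomposition for VASS reachability. The important point is that $t_0$ works for all points of $X_j$ at once.

**Lemma 2.** *Every VASS set $X\subseteq\mathbb N^r$ is a finite union of sets $X_j$ for which one can compute a point $x_j\in X_j$, a finite set $F_j\subseteq\mathbb N^r$ and a finitely generated monoid $P_j\subseteq\mathbb N^r$ such that, with $S_j=F_j+P_j$ and $\Lambda_j=P_j-P_j$:*

- *(a) $X_j\subseteq S_j\subseteq x_j+\Lambda_j$.*
- *(b) Given $z,w\in\Lambda_j$, with $w$ in the interior of the cone generated by $P_j$, one can compute $t_0$ such that $X_j+z+tw\subseteq X_j$ for all integers $t\ge t_0$.*

*For a $d$-dimensional VASS, the running time is at level $d+O(1)$ of the fast-growing hierarchy.*

### B. Approximating the Complement

For the induction we allow positive integer weights $a_1,\dots,a_r$ and put $\|x\|=\sum_i a_i|x_i|$. A set $W$ *shadows* a set $U$ if there is a function $\varepsilon(n)=o(n)$ such that for every $g\in U$ there is $w\in W$ with
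$$\|w\|=\|g\|\qquad\text{and}\qquad\|w-g\|\le\varepsilon(\|g\|).$$
We may always take $\varepsilon$ nondecreasing.

**Theorem 1 (Approximation).** *Given a VASS set $X\subseteq\mathbb N^r$ and positive integer weights, one can compute in Ackermannian time a semilinear subset of $G=\mathbb N^r\setminus X$ that shadows $G$.*

*Proof.* We use induction on $r$. For $r=0$, Lemma 2 tells us whether the only point belongs to $X$. Let $r\ge1$.

To *treat* a set $S$ means to compute a semilinear subset of $G$ that shadows $G\cap S$. A finite union can be treated piece by piece. Consider a linear set with parameterization $\iota(x)=b+\sum_{i\le k}x_ip_i$, and give coordinate $i$ the weight $\|p_i\|$. Then $\iota$ increases norms by the constant $\|b\|$ and does not increase distances. So the linear set can be treated by solving the problem for $\iota^{-1}(X)$ and applying $\iota$ to the result. By induction, we can treat all linear sets with fewer than $r$ periods.

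*Step 1: Reduction to one cone.* Apply Lemma 2. Write $\mathbb N^r$ as a finite union of linear sets with independent periods, each of which is contained in or disjoint from each $S_j$. Let $L$ be one of them with $r$ periods $p_1,\dots,p_r$, base $b$ and parameterization $\iota$. Put $J=\{j\mid L\subseteq S_j\}$. If $J=\emptyset$, then $L\subseteq G$, and $L$ shadows itself.

Otherwise let $Y=\iota^{-1}(X)$. We claim that for all $z\in\mathbb Z^r$ and $w\in\mathbb N_{>0}^r$ one can compute $t_0$ such that
$$z+tw\in Y\quad\text{and}\quad Y+z+tw\subseteq Y\qquad\text{for all }t\ge t_0.\tag{1}$$

Let $j\in J$. Since $b+\mathbb Np_i\subseteq S_j$, each $p_i$ lies in $\Lambda_j$ and in the closed cone generated by $P_j$. The $p_i$ span $\mathbb R^r$, so $\hat w=\sum_i w_ip_i$ is in the interior of this cone. Put $\hat z=\sum_i z_ip_i$. Then
$$b+\hat z+t\hat w=x_j+(b-x_j+\hat z)+t\hat w$$
lies in $X_j$ for large $t$, by Lemma 2. Also $z+tw\geq0$ for large $t$, which proves the first half of (1). Every point of $X\cap L$ lies in some $X_j$ with $j\in J$, so Lemma 2(b) for $\hat z,\hat w$ gives the second half.

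It remains to prove the theorem for $Y$. From now on $G=\mathbb N^r\setminus Y$, and $a_i$ denotes the new weights. Let $\min x$ be the least coordinate of $x$. For every $c$, the set
$$\partial_c=\{x\in\mathbb N^r\mid\min x<c\}$$
is a finite union of linear sets with $r-1$ periods, so it can be treated. If $r=1$, then (1) gives $G\subseteq\partial_{t_0}$ and we are done. Assume $r\ge2$.

*Step 2: On $G$ we have $\min g=o(\|g\|)$.* Fix a rational $\eta>0$. The points $x\in\mathbb N^r$ with $\min x\ge\eta\|x\|$ are the integer points of a rational polyhedral cone. They form a monoid with finitely many generators $w_l$, all strictly positive. By (1), there is $c\ge1$ with $Y+cw_l\subseteq Y$ for all $l$.

Every point of this monoid has the form $f+\sum_l n_lcw_l$, with $f$ from a fixed finite set. If the point is large enough, some $n_l$ is so large that $f+n_lcw_l\in Y$, by (1). Adding the other summands does not leave $Y$. Hence only finitely many points of the monoid are in $G$.

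*Step 3: Moving to the boundary.* Let $M=\max_i a_i$, and compute a semilinear $W_0\subseteq G$ that shadows $G\cap\partial_M$. Let $m\geq1$ be a common multiple of the norms of its periods, and let $N$ bound the norms of its bases. We show that $W_0$ also shadows $G\setminus\partial_C$, for a computable $C$.

Write $\mathbf u_i$ for the unit vectors. For each $i$, choose $i'\ne i$ and put
$$z^i=a_{i'}\mathbf u_i-a_i\mathbf u_{i'},\qquad w^i=(1,\dots,1)+\mathbf u_i.$$
The weighted sum of the coordinates of $z^i$ is zero. Let $t_0$ be valid in (1) for all the finitely many pairs $(z,w)=(sz^i,mw^i)$ with $0\le s<2m$. Choose $C>\max(2mt_0,2N)$.

Let $g\in G$ with $\mu=\min g=g_i\ge C$. Define
$$t=\Big\lfloor\frac{\mu}{2m}\Big\rfloor,\qquad s=\Big\lfloor\frac{\mu-2mt}{a_{i'}}\Big\rfloor,\qquad y=sz^i+tmw^i.$$
By (1), $y\ge0$ and $Y+y\subseteq Y$. Moreover,
$$\mu-M<y_i\le\mu,\qquad y_l\le\mu/2\ \ (l\ne i),\qquad \|y\|=tm\|w^i\|.$$
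Thus $g-y\in\partial_M$, and $\|g-y\|\ge\mu/2>N$. Also $g-y\in G$, since otherwise $g\in Y+y\subseteq Y$.

Hence there is $w\in W_0$ with $\|w\|=\|g-y\|$ at distance $o(\|g\|)$ from $g-y$. Because $\|w\|>N$, a linear set of $W_0$ that contains $w$ has a period $p$. Its norm divides $m$, and therefore divides $\|y\|$. So
$$w'=w+\frac{\|y\|}{\|p\|}\,p$$
belongs to $W_0$ and satisfies $\|w'\|=\|g\|$. Finally,
$$\|w'-g\|\le\|w-(g-y)\|+2\|y\|=o(\|g\|),$$
since $\|y\|=O(\mu)$ and Step 2 applies. Treating $\partial_C$ as well completes the construction.

*Running time.* If the given VASS has dimension $d$, all VASS in the recursion have dimension at most $d+2r^2$. So all nonrecursive operations are bounded by one function $f$, at least exponential, at level $d+2r^2+O(1)$ of the fast-growing hierarchy. For each linear set there are at most two successive rounds of recursive calls, one for $\partial_M$ and one for $\partial_C$. The time bound for $r$ is therefore a composition of constantly many copies of $f$ and of the bound for $r-1$. This gives $2^{O(r)}$ iterations of $f$, which is Ackermannian. ∎

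**Example.** The error $o(n)$ cannot be replaced by a constant, even for repair instances. Let $B$ have three variants, with counts $x,y,z$. The first can send one message $tick$. The second alternates between sending $up$ and $down$. The third can send one message $eat$, and has a $\tau$-loop until it does.

The $A$-process has a single variant, which works in rounds. A round receives one $tick$, any number of pairs $up,eat$, and any number of messages $down$. Between rounds, $A$ may stop in a blocked state; all its other states have $\tau$-loops. A deadlock is reachable iff all $eat$ messages can be consumed, that is, iff $z\le xy$.

So the good profiles are those with $z>xy$. They include profiles of size $n$ with $x=y=\Theta(\sqrt n)$. However, $\min(x,y)$ is bounded on every linear set of good profiles, since otherwise $xy$ would grow quadratically along the sum of its periods.

## IV. Asymmetric Repair Algorithm

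We now address **C2** and **C3**, using Theorem 1 with all weights equal to 1. Write $b+\mathbb N(P)$ for the linear set with base $b$ and set of periods $P$.

**Algorithm 1** (Asymmetric Repair)

1. For each variant $\alpha$ of $A$, compute a semilinear $W_\alpha\subseteq G_\alpha$ that shadows $G_\alpha$.
2. Write all $W_\alpha$ as unions of linear sets, called *components*, whose periods all have the same size $m$.
3. If some $n\ge n_0$ is not the size of an element of a component, return *Unrealizable*.
4. For $0\le j<m$, let $D_j$ be the union of the polytopes $\frac1m\mathrm{conv}(P)$ over all components $b+\mathbb N(P)$ with $|b|\equiv j\pmod m$.
5. If $D_0\cap\dots\cap D_{m-1}\ne\emptyset$, return *Constant*. Otherwise return *Linear*.

For Line 2, take a common multiple $m$ of the sizes of the periods, replace each period $p$ by $(m/|p|)p$, and add finitely many bases. The set $D_j$ describes the proportions of variants that are possible for large sizes congruent to $j$.

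**Properties of Algorithm 1.**

**Theorem 2 (Periodicity).** *For every pairwise instance, the repairable sizes form an effectively ultimately periodic set. One can compute $m$ such that each residue class modulo $m$ either contains finitely many repairable sizes, or has all its large sizes repaired by profiles $b+tp$, $t\in\mathbb N$, for computable $b,p$ and a fixed variant of $A$.*

*Proof.* Shadowing preserves sizes exactly, so the repairable sizes are the sizes of elements of components. A component without periods contributes one size. A component with base $b$ and a period $p$ contributes the sizes $|b|+m\mathbb N$, which are attained on $b+\mathbb Np$. ∎

In particular, Line 3 is effective and returns *Unrealizable* iff there is no family.

**Theorem 3 (Dichotomy).** *Consider a pairwise instance in which every $n\ge n_0$ is repairable.*

1. *If Algorithm 1 returns Constant, one can compute a family of bounded cost. In this family, for some constants $k$ and $c$, the variant of $B_i$ in $R_n$ depends only on $i\bmod k$ whenever $i\le n-c$.*
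2. *If it returns Linear, there is $\gamma>0$ such that, for all large $n$, every family has cost at least $\gamma n$ at one of $n,\dots,n+m-1$.*

*Proof.* (1) The intersection is a finite union of rational polytopes, so it contains a rational point $q$. For each $j$, choose a component $L_j=b_j+\mathbb N(P_j)$ with $|b_j|\equiv j$ and $mq\in\mathrm{conv}(P_j)$. Clearing denominators gives a positive multiple $k$ of $m$ such that $p=kq$ lies in every $\mathbb N(P_j)$. Note that $|p|=k$.

Let $n_1$ be at least $n_0$ and all $|b_j|$. For each $n$ with $n_1\le n<n_1+k$, choose $v_n\in L_{n\bmod m}$ of size $n$. For size $n+tk$, use the profile $v_n+tp$. It lies in the same component and is therefore good.

Order the processes as $t$ copies of one fixed block with profile $p$, followed by processes with profile $v_n$. For sizes below $n_1$, use any repairs. The claim holds with $c=n_1+k$, and the cost is at most $c+1$.

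(2) If $w$ has size $n$ and lies in a component $b+\mathbb N(P)$ with $P\ne\emptyset$, then $w/n$ is within $2|b|/n$ of $\frac1m\mathrm{conv}(P)$. By shadowing,
$$\mathrm{dist}(g/n,\,D_{n\bmod m})=o(1)\tag{2}$$
uniformly over all good profiles $g$ of size $n$.

The sets $D_j$ are nonempty and compact, and have no common point. Hence there is $\eta>0$ such that every point of the unit simplex has distance at least $\eta$ from one of them. Put $\gamma=\eta/(4m)$.

Let $v_n$ be the profiles of a family. If its cost at $n$ is $\kappa$, then $|v_{n+1}-v_n|\le2\kappa+1$, and so
$$\Big|\frac{v_{n+1}}{n+1}-\frac{v_n}{n}\Big|\le\frac{2\kappa+2}{n+1}.$$
Suppose the costs at $n,\dots,n+m-1$ are all below $\gamma n$. By (2), $v_n/n$ is then within $\eta/2+o(1)$ of every $D_j$. This is impossible for large $n$. ∎

Thus any family of cost $o(n)$, even a noncomputable one, can be replaced by a computable family of bounded cost.

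**Theorem 4 (Complexity).** *For pairwise instances with initial constraints, the existence of a family and the existence of a family of bounded cost are both Ackermann-complete.*

*Proof.* Line 1 takes Ackermannian time by Lemma 1 and Theorem 1. The other lines are elementary in the size of its output.

For hardness, let $ERR=\emptyset$ and $n_0=1$, and let the constraints protect all transitions. Both questions then ask whether $A\parallel B^n$ is deadlock-free for all $n$. VASS reachability reduces to deadlock detection [3] and is Ackermann-hard [6], [7]. ∎

**How many transitions must be deleted?** The approximation also gives asymptotically minimal repairs.

**Corollary 1.** *In a pairwise instance, suppose the class $j$ modulo $m$ contains infinitely many repairable sizes. For $n$ in this class, the least total number of transitions deleted by a repair is $\rho_jn+o(n)$, for a computable rational $\rho_j$.*

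*Proof.* Up to the bounded contribution of $A$, this number is a linear function of the profile. Let $\rho_j$ be its minimum on $D_j$. The lower bound follows from (2). The minimum is attained at $p/m$ for a period $p$ of a component with base $b$ and $|b|\equiv j$. The profiles $b+tp$ give the upper bound. ∎

## V. Extensions

### A. Prescribing the Cost

Algorithm 1 finds a bound on the cost whenever one exists. We now show that the best bound cannot be computed.

**Lemma 3.** *For every semilinear $S\subseteq\mathbb N^r$ with $r\geq1$, one can construct a pairwise instance with $ERR=\emptyset$ in which $A$ has one variant, $B$ has $r$ variants, and the set of good profiles is $S$.*

*Proof.* The complement of $S$ is semilinear. Hence it is the set of letter-count vectors of a finite automaton over $\{a_1,\dots,a_r\}$. Using $\tau$-moves, we may assume a single final state $f$ without outgoing transitions. Let $A$ be this automaton, with $a_i$ read as $a_i?$ and a $\tau$-loop on every state except $f$.

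The template $B$ has $\tau$-transitions from its initial state to states $s_1,\dots,s_r$. Each $s_i$ has a $\tau$-loop and an $a_i!$-transition to a state $done$. For totality, $f$ and $done$ have loops that receive a message nobody sends. The constraints keep exactly one transition out of $\mathsf{init}_B$ and protect all other transitions.

A configuration is a deadlock iff $A$ is in $f$ and all $B$-processes are in $done$. It is reachable with profile $v$ iff the automaton accepts a word with letter counts $v$, that is, iff $v\notin S$. ∎

Both cases of Theorem 3 therefore occur. The set $\{(x,y)\mid |x-y|\le1\}$ admits cost $0$, but needs about $n/2$ processes of each variant. The set that contains $(n,0)$ for even $n$ and $(0,n)$ for odd $n$ forces cost $n$.

**Theorem 5.** *Fix $K\ge0$. It is undecidable whether a pairwise instance with initial constraints has a family of cost at most $K$. This holds even if $ERR=\emptyset$, $n_0=1$, and a family of cost at most $K+1$ is known. Moreover, some instance has a family of cost $0$ but no computable family of cost $0$.*

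*Proof.* Present a two-counter machine as a directed graph without self-loops, with edge set $E$ and initial state $q_0$. Each edge adds a vector to the counters, which start at zero and must stay nonnegative. A state may require a given counter to be zero. The existence of an infinite run is undecidable [8].

For $u\in\mathbb N^E$ and a state $q$, put
$$\mathrm{at}_q(u)=[q=q_0]+\sum_{e\text{ enters }q}u_e-\sum_{e\text{ leaves }q}u_e.$$
These numbers sum to 1. Call $u$ *legal* if they are all nonnegative, and the total effect of $u$ is nonnegative and meets the requirement of the unique $q$ with $\mathrm{at}_q(u)=1$. The legal vectors form a semilinear set, and each describes a configuration of the machine.

If $u$ is legal, then $u+\mathbf u_e$ is legal iff $e$ can be taken in that configuration. So infinite runs correspond to infinite sequences of legal vectors that start at $0$ and grow by unit vectors.

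Apply Lemma 3 with the variants $E\cup\{o_0,o_1,\mathit{fill}\}$. Declare a profile of size $n$ good in exactly the following cases:

1. $n\le K$, and all processes have variant $o_{n\bmod2}$.
2. Exactly $K$ processes have variant $o_{n\bmod2}$, and the others have variants in $E$ that form a legal vector.
3. Exactly $K+1$ processes have variant $o_{n\bmod2}$, and the others have variant $\mathit{fill}$.

Cases 1 and 3 give a family of cost at most $K+1$.

In every family, the step from $n$ to $n+1$ reprograms all processes of variant $o_{n\bmod2}$. A family of cost at most $K$ therefore never uses case 3, and never reprograms a process whose variant is in $E$. Its legal vectors grow by unit vectors and describe an infinite run.

Conversely, given an infinite run, let the first $K$ processes alternate between $o_0$ and $o_1$, and give $B_{K+i}$ the $i$-th edge of the run. This family has cost at most $K$.

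For the last claim, take a decidable infinite binary tree without a computable infinite path [9]. Use $K=0$ and a machine that guesses a path and blocks on leaving the tree. ∎

### B. Beyond Pairwise Systems

For broadcast protocols, already the existence of a family is undecidable. With all transitions protected it amounts to deadlock-freedom, which is undecidable by [1].

In a *disjunctive system*, a transition carries a set of states as its guard, and is enabled if another process is in one of them. Our other definitions are unchanged.

**Theorem 6.** *For every disjunctive instance, one can compute $c$ such that each repairable size has a repair in which all but at most $c$ of the $B$-processes have the same variant. Given $K$, it is decidable whether a family of cost at most $K$ exists.*

*Proof.* With one place for each pair of a variant and a state, the system is an immediate observation net. Its errors and deadlocks form a *counting set*, that is, a finite union of products of intervals. In such nets, the markings that can reach a counting set effectively form a counting set [10]. Hence we can compute $\theta\geq1$ such that membership of $v$ in each $G_\alpha$ depends only on the numbers $\min(v_i,\theta)$.

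Put $c=r\theta$. A good profile of size at least $c$ has a coordinate $v_i\ge\theta$. Moving the excess over $\theta$ of all other coordinates to $i$ proves the first claim. Adding processes of variant $i$ also preserves correctness. So any sequence of repairs up to size $\max(n_0,c)$ can be continued at cost $0$, and it suffices to check these finitely many sequences. ∎

## VI. Related Work

Repair of parameterized systems by deleting transitions, with deadlock avoidance and initial constraints, comes from [1]. Eichler et al. [11] extend its counter abstraction to further verification problems and system classes. Horn and Sangnier [12] decide whether all sufficiently large rendezvous networks can reach a final configuration. These works do not choose a separate restriction for each process. To our knowledge, neither this problem nor its reprogramming cost has been studied for parameterized rendezvous systems.

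Hauschildt and Jantzen [13] show that unary Petri net languages are regular. This gives ultimate periodicity of the sizes for which *some* profile is incorrect. Theorem 2 concerns the sizes for which *all* profiles are incorrect.

The closest work to Theorem 1 is by Guttenberg, Raskin and Esparza [14], building on Leroux's geometric theory of reachability sets [15]. They prove that an infinite complement of a reachability set contains an infinite linear set. We borrow their ideas of partitioning into cones on which the reachability set is preserved by addition, and of descending to the boundary. One linear set may miss most sizes and most proportions. Theorem 1 captures all of them, and the new ingredient is the descent in Step 3, which controls the size modulo the periods found on the boundary.

Guttenberg, Czerwiński and Lasota [16] compute approximations of reachability sets *from outside* in Ackermannian time, with a property like the first half of (1). Lemma 2 is a quantitative form of the additive property used in [14]. We derive it by the pumping argument of Lambert [17] from the decomposition of Leroux and Schmitz [18].

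## VII. Conclusion and Future Work

We have studied repairs that may treat each process differently. For pairwise rendezvous systems, the repairable sizes are covered by finitely many points and affine patterns. When all large sizes are repairable, reprogramming is either bounded or unavoidably linear, and one can decide which. The least bound is not computable.

Our lower bounds protect transitions by initial constraints, and we have not shown them for instances constrained only by totality. The decidability of bounded reprogramming for several independently growing groups of processes also remains open, as does its extension to liveness specifications.

## Appendix: Full Proof of Lemma 2

**The Decomposition.** A *KLM sequence* has the form
$$(\mathbf x_0V_0\mathbf y_0)\,\mathbf a_1\cdots\mathbf a_\ell\,(\mathbf x_\ell V_\ell\mathbf y_\ell),$$
where the $V_i$ are VASS, $\mathbf a_i\in\mathbb Z^d$, and $\mathbf x_i,\mathbf y_i\in(\mathbb N\cup\{\omega\})^d$. A *run* of the sequence consists of a run of each $V_i$, from its initial state with counters $s_i$ to its final state with counters $e_i$. These vectors must agree with the finite entries of $\mathbf x_i$ and $\mathbf y_i$, respectively, and satisfy $s_i=e_{i-1}+\mathbf a_i$.

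The *signature* of a run is $(s_i,\phi_i,e_i)_i$, where $\phi_i$ counts the transitions used in $V_i$. Write $\Delta$ for the effect on the counters. Signatures solve the *characteristic system*, which consists of the linear conditions above, the equations $e_i=s_i+\Delta\phi_i$, and the flow equations for $\phi_i$.

Let $H$ be the monoid of nonnegative integer solutions of the homogeneous system. A variable is *free* if it counts a transition or belongs to an $\omega$-entry. Elements of $H$ vanish on all other variables. Call an element *full* if it is positive on all free variables. A counter is *fixed* in $V_i$ if no cycle of $V_i$ has a nonzero effect on it.

We use the following result of [18, Sects. 3–5]. Given a $d$-dimensional VASS, one can compute finitely many *normal* KLM sequences whose runs spell exactly the label sequences of its runs from the initial state with counters $0$ to the final state with counters $0$. The running time is at level $d+O(1)$ of the fast-growing hierarchy. A normal sequence has these properties:

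- **(N1)** Each $V_i$ is strongly connected. The sequence has a run, computable in elementary time.
- **(N2)** $H$ has a full element.
- **(N3)** If a counter is fixed in $V_i$ and finite in $\mathbf x_i$, then no path from the initial state of $V_i$ makes it negative when started with that value.
- **(N4)** There is a cycle $u_i$ on the initial state of $V_i$ that can be executed from $\mathbf x_i$ and increases every non-fixed counter that is finite in $\mathbf x_i$. There is a cycle $v_i$ on the final state that can be executed backwards from $\mathbf y_i$, and doing so increases every non-fixed counter that is finite in $\mathbf y_i$.

In the terminology of [18], (N2) comes from saturation and unboundedness, (N3) from rigidity, and (N4) from pumpability. The cycles in (N4) are coverability witnesses, so they can be found in elementary time [19].

**Claim.** *Let $R$ be the set of signatures of a normal sequence. Given a full $h\in H$ and $z\in H-H$, one can compute in elementary time a $t_0$ such that $R+z+th\subseteq R$ for all $t\ge t_0$.*

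*Proof.* Let the *weight* of a path be its length plus the sum of the 1-norms of its labels. Choose $c$ larger than the combined weight of $u_i$ and $v_i$ for every $i$, and such that $z+ch$ is full. Write $t=ck+c+\rho$ with $0\le\rho<c$. Then
$$z+th=kh'+h'',\qquad h'=ch,\qquad h''=z+(c+\rho)h.$$

Fix a component $V_i$ and omit its index. Let $(s',\phi',e')$ and $(s'',\phi'',e'')$ be its parts of $h'$ and $h''$. Subtracting the transition counts of $u$ and $v$ from $\phi'$ leaves a positive circulation. By Euler's theorem, it is the count of a cycle $w$ on the initial state. Likewise, $\phi''$ is the count of a cycle $w'$ on that state.

Take any run of the sequence, and let $\sigma$ be its part in this component, leading from $s$ to $e$. Replace $\sigma$ by
$$u^k\,w^k\,w'\,\sigma\,v^k,$$
started from $s+s''+ks'$. This path ends in $e+e''+ke'$ and has the required transition counts. We check that the counters stay nonnegative.

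A fixed counter that is finite in $\mathbf x$ is covered by (N3). Any other fixed counter starts at $k$ or more. It deviates from its starting value by at most the sum of the norms of the labels of $V$, so it stays nonnegative for large $k$.

Now consider a non-fixed counter. It stays nonnegative during $u^k$: by (N4) if it is finite in $\mathbf x$, and by the choice of $c$ otherwise. The same argument, read backwards from the end, covers $v^k$. For the same reasons, both $s'+\Delta u$ and $e'-\Delta v$ are at least 1 on this counter. After $u^kw^l$ with $0\le l\le k$, its value is given by
$$s+s''+(k-l)(s'+\Delta u)+l(e'-\Delta v),$$
which is at least $k$. So $w^kw'$ can be executed once $k$ exceeds the weights of $w$ and $w'$. The value is then given by $s+e''+k(e'-\Delta v)$, which is at least its value in $s$. Hence $\sigma$ can be executed.

None of the lower bounds on $k$ depends on the chosen run, and there are finitely many choices of $i$ and $\rho$. The modified parts fit together because $kh'+h''\in H$. ∎

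*Proof of Lemma 2.* Prefix the VASS for $X$ with a state that has loops $\mathbf u_1,\dots,\mathbf u_r$. Split any other transition labeled $\mathbf u_i$ into $2\mathbf u_i$ followed by $-\mathbf u_i$. Then $X$ consists of the vectors that count these $r$ labels in runs from $0$ to $0$.

Decompose this VASS. For the $j$-th normal sequence, let $\pi$ be the linear map that extracts these counts from a signature. Put $X_j=\pi(R)$ and $P_j=\pi(H)$, and obtain $x_j$ from (N1).

The nonnegative integer solutions of the characteristic system have the form $F+H$, where a finite set $F$ and generators of $H$ are computable in elementary time. Put $F_j=\pi(F)$. The difference of two solutions lies in $H-H$, since adding a large multiple of a full element makes it nonnegative. This proves (a).

For (b), an integer point $w$ in the interior of the cone is a strictly positive rational combination of the images of all generators of $H$. By (N2), we therefore have $cw=\pi(h)$ for some integer $c\ge1$ and a full $h$. For $0\le\rho<c$, choose $z_\rho\in H-H$ with $\pi(z_\rho)=z+\rho w$. Apply the Claim to each pair $(h,z_\rho)$ and project by $\pi$. This gives $X_j+z+(\rho+ct)w\subseteq X_j$ for all $\rho$ and all $t$ above a computable bound, which proves (b). ∎
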